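\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Long-range independence with exact local factor copulas\\ for spatial extremes}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\large\bf Abstract}
\end{center}

Models for spatial extremes with a common latent factor are often trusted only in small neighborhoods, because the factor makes distant sites dependent. We ask whether their local distributions force this dependence. For Gaussian location mixtures they do not. We allow any factor distribution, and a Mat\'ern correlation that is stationary or has smoothly and boundedly varying range. For every $r>0$, we construct a mixing random field that has exactly the distribution of the model on every set of diameter at most $r$. For the exponential factor copula, its tail dependence at distance $h$ is within $C\exp(-ch^2)$ of independence, uniformly over thresholds, and no field with these local distributions does better, apart from the constants. For factors with a regular Weibull-type density of index $\alpha<2$, the optimal mixing rate is $\exp\{-ch^{2\alpha/(2-\alpha)}\}$, again up to constants. For log-concave factors, a finite range of dependence is possible if and only if the factor is sub-Gaussian. Finally, among random increasing analytic transformations of a stationary Mat\'ern field without nugget, only those with the copula of a location mixture can be matched locally by a mixing field. This excludes the Student-$t$, Laplace and Huser--Wadsworth models.

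\medskip\noindent
{\bf Keywords:} factor copula model, local likelihood, long-range independence, mixing random field, spatial extremes.

\section{Introduction}

Flood risk over a continent depends on how strongly heavy precipitation clusters at nearby stations, and on how quickly this dependence fades with distance. Sub-asymptotic models that combine a Gaussian process with a common latent factor describe the first feature well. They include location mixtures \citep{KHG}, scale mixtures \citep{Opitz,HOT} and the model of \citet{HW}; see \citet{DGO} for a recent account. They cannot describe the second feature, since one random variable acts on all sites.

\citet{CH} responded by fitting the exponential factor copula, a location mixture, separately in $2200$ small neighborhoods covering the contiguous U.S. To show that such local fits can stem from a single process, they embedded them in a non-stationary model. That model again has a common factor. They therefore warned against extrapolating beyond the neighborhoods, and called for models with long-range independence.

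Several such models are now available. \citet{Morris} draw independent factors in the cells of a random partition. \citet{Hazra} and \citet{Shi} replace the factor by a random surface built from compactly supported kernels, and \citet{KH} use Cauchy convolutions. All these constructions change the distribution at short range. They leave open whether the locally fitted model itself is compatible with long-range independence. There is reason for doubt: the model says that the factor is constant on each neighborhood, and neighborhoods overlap.

In probability theory, this is a problem of extending prescribed window distributions to a random field \citep{GKLS}. For finite alphabets on a lattice, \citet{Pivato} showed that an extendible window distribution with full support has a mixing extension, and \citet{CT} proved that finitely dependent processes are weakly dense on a large class of subshifts. These results do not cover continuous fields with unbounded values, where we shall see that both the fine structure of the paths and the tails create obstructions. For a purely Gaussian stationary Mat\'ern field, the problem is solved by truncating the covariance smoothly \citep{BCM}. We know of no solution for a non-Gaussian common factor model in continuous space.

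We make three contributions. First, for Mat\'ern location mixtures with any factor distribution and regular parameter surfaces, we construct a mixing field with exactly the same distribution on all sets of a given diameter. Second, we find the best possible order of decay of dependence for regular Weibull-type factors. For the exponential factor copula, long-range tail dependence can be made as small as $\exp(-ch^2)$, but it cannot be made zero at any distance $h$. Third, we prove that location mixtures are, up to marginal transformation, the only analytic common factor models over a stationary Mat\'ern field for which a mixing extension exists.

Section~\ref{sec:model} introduces the models, and Section~\ref{sec:results} states the main results. Section~\ref{sec:construction} describes the construction. Section~\ref{sec:risk} draws a consequence for risk assessment, and Section~\ref{sec:conclusion} discusses limitations. Proofs are given in the appendices.

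\section{Local versions of factor copula models}\label{sec:model}

\subsection{Local versions}

Fix $r>0$ and a dimension $d\geq1$. A \emph{window} is a subset of $\R^d$ of diameter at most $r$. We write $X_S$ for the restriction of a field $X$ to $S$. We call $X$ an \emph{$r$-local version} of $W$ if $X_S$ and $W_S$ have the same distribution for every finite window $S$. Any statistic computed from independent replicates in a window, such as a rank-based censored local likelihood, then has the same distribution under $X$ as under $W$. The neighborhoods of \citet{CH} are windows for $r=300$km.

We measure long-range dependence in two ways. The first is the mixing coefficient
$$\beta(A,B)=\sup_F\big|\pr\{(X_A,X_B)\in F\}-\pr\{(X_A,X'_B)\in F\}\big|,$$
where $X'$ is an independent copy of $X$. The second is the conditional exceedance probability
$$\chi_{s,t}(u)=\pr\{X(s)>F_s^{-1}(u)\mid X(t)>F_t^{-1}(u)\},\qquad X(s)\sim F_s,\quad 0<u<1,$$
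which equals $1-u$ under independence. The letters $c$ and $C$ denote positive constants that may depend on the model, $d$ and $r$, but not on the sites or on $u$.

\subsection{The non-stationary factor copula model}

Call a positive function on $\R^d$ \emph{regular} if it is smooth and bounded away from zero, and it and all its derivatives are bounded. We consider the model
\begin{equation}\label{eq:model}
W(s)=Z(s)+\lambda_s^{-1}V,\qquad s\in\R^d,
\end{equation}
where $\lambda$ is regular, $Z$ is a continuous standard Gaussian process with correlation $\rho$, and $V$ is a real random variable independent of $Z$. A standard exponential $V$ gives the model of \citet{CH}, and constant $\lambda$ with stationary $Z$ gives that of \citet{KHG}.

Let $H^m$ be the Sobolev space of order $m$ on $\R^d$. For a finitely supported signed measure $\mu$, write $\langle\mu,f\rangle=\int f\,\dt\mu$ and $\|\mu\|_{-m}=\sup\{\langle\mu,f\rangle:\|f\|_{H^m}\leq1\}$. We assume throughout that, for some integer $m>d/2$,
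\begin{itemize}
\item[(A1)] $\mathrm{Var}\langle\mu,Z\rangle\geq c\|\mu\|_{-m}^2$ for all such $\mu$;
\item[(A2)] on $\{\|s-t\|>1\}$, $\rho$ is smooth and its derivatives of orders $0,\ldots,2m$ are bounded by $C\exp(-c\|s-t\|)$.
\end{itemize}
The main example is the non-stationary Mat\'ern correlation of \citet{PS},
\begin{equation}\label{eq:matern}
\rho(s,t)=\left(\frac{2\delta_s\delta_t}{\delta_s^2+\delta_t^2}\right)^{d/2}M_\nu\left(\frac{\sqrt2\,\|s-t\|}{\sqrt{\delta_s^2+\delta_t^2}}\right),\qquad M_\nu(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x),
\end{equation}
which is the stationary Mat\'ern correlation when the range $\delta$ is constant.

\begin{lemma}\label{lem:matern}
For every $\nu>0$ and every regular $\delta$, the correlation \eqref{eq:matern} satisfies {\rm(A1)} and {\rm(A2)}.
\end{lemma}

To obtain rates, we use the following Weibull-type condition, where $0<\alpha\leq2$.
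\begin{itemize}
\item[(T$_\alpha$)] There are $\kappa>0$ and $v_0$ with $0<\pr(V>v_0)<1$ such that $V-v_0$ has a finite density $f$ satisfying
$$f(v)\leq C\exp\{-\kappa(1-\tau)|v|^\alpha\}f(\tau v),\qquad v\in\R,\quad 0\leq\tau\leq1.$$
\end{itemize}
This holds if $f$ lies between two positive multiples of $\exp(-c|v|^\alpha)$ on an interval with $0$ in its interior, and vanishes elsewhere. It also holds if $f$ is log-concave and $f(v)\leq C\exp(-\kappa|v|^\alpha)$, because then $f(v)\leq\{f(v)/f(0)\}^{1-\tau}f(\tau v)$. In particular, the exponential distribution satisfies (T$_1$) with $v_0=\log2$.

\section{Long-range independence with exact local distributions}\label{sec:results}

\subsection{Existence}

Let $N(A)$ be the number of unit balls needed to cover a bounded set $A$.

\begin{theorem}\label{thm:main}
Consider Model \eqref{eq:model} under {\rm(A1)--(A2)}, with any distribution for $V$. For every $r>0$, there are a continuous $r$-local version $X$ of $W$ and a function $\beta_*$, with $\beta_*(h)\to0$ as $h\to\infty$, such that
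$$\beta(A,B)\leq\{N(A)+N(B)\}\,\beta_*(h)$$
for all bounded sets $A,B$ at distance at least $h$. If $\lambda$ is constant and $Z$ is stationary, or stationary and isotropic, then so is $X$. Moreover, $X$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] Under {\rm(T$_\alpha$)} with $\alpha<2$, we have $\beta_*(h)\leq C\exp\{-ch^{2\alpha/(2-\alpha)}\}$.
\item[(ii)] Under {\rm(T$_2$)}, $X$ has finite range, that is, $\beta_*(h)=0$ for large $h$.
\item[(iii)] If $V$ is standard exponential, then {\rm(i)} holds with $\alpha=1$, and
$$\sup_{0<u<1}|\chi_{s,t}(u)-(1-u)|\leq C\exp(-c\|s-t\|^2),\qquad s,t\in\R^d.$$
\end{enumerate}
\end{theorem}

Part (iii) does not follow from mixing, because $\chi_{s,t}(u)$ conditions on an event of vanishing probability. It says that extreme events of $X$ stay spatially localized however severe they are. Nevertheless, on every window, $X$ has the same closed-form censored likelihood and the same H\"usler--Reiss limit as $W$.

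\subsection{Optimality}

The next result gives the long-range dependence that the local distributions do force. It assumes neither stationarity nor any particular construction.

\begin{theorem}\label{thm:lower}
Let $X$ be any $r$-local version of Model \eqref{eq:model}, and let $h=\|s-t\|>0$.
\begin{enumerate}
\item[(i)] If $\pr(|V|>v)\geq c\exp(-Cv^\alpha)$ for all $v>0$, where $0<\alpha<2$, then
$\beta(\{s\},\{t\})\geq c\exp\{-Ch^{2\alpha/(2-\alpha)}\}$.
\item[(ii)] If $X(s)$ and $X(t)$ are independent for one pair of sites, then $V$ is sub-Gaussian.
\item[(iii)] If $V$ is standard exponential, then $\chi_{s,t}(u)\geq c\exp(-Ch^2)$ for all $0<u<1$.
\end{enumerate}
\end{theorem}

Thus the powers of $h$ in Theorem~\ref{thm:main} are optimal. Letting $u\to1$ in (iii) shows that a field with the exponential factor copula on every window is not asymptotically independent at any distance. A log-concave density with sub-Gaussian tails is bounded by $C\exp(-\kappa v^2)$, so parts (ii) of the two theorems give a criterion.

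\begin{corollary}
Let $V$ have a log-concave density, and let $r>0$. Then Model \eqref{eq:model} has an $r$-local version with finite range if and only if $V$ is sub-Gaussian.
\end{corollary}

\subsection{Other common factor models}

Now let $Z$ be a stationary Mat\'ern field with any smoothness $\nu>0$, and consider
\begin{equation}\label{eq:general}
W(s)=\Psi\{Z(s)\},\qquad s\in\R^d.
\end{equation}
Here $\Psi$ is a random element of $C^1(\R)$, independent of $Z$, which is almost surely real-analytic with $\Psi'>0$.

\begin{theorem}\label{thm:rigid}
For Model \eqref{eq:general}, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $r>0$, $W$ has an $r$-local version for which $\beta(B,B+t)\to0$ as $\|t\|\to\infty$, for every ball $B$.
\item[(b)] For every $r>0$, $W$ has a stationary isotropic $r$-local version with this property.
\item[(c)] Almost surely $\Psi=\Psi_0(\cdot+V)$, for a non-random function $\Psi_0$ and a random variable $V$.
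\end{enumerate}
If {\rm(c)} fails, no stationary local version is even ergodic.
\end{theorem}

A location-scale mixture $V+RZ(s)$ with $R>0$ satisfies (c) only if $R$ is constant. Hence the Student-$t$ and Laplace processes, and all non-degenerate scale mixtures, have no mixing local version. The model of \citet{HW} has $\Psi(z)=R^\delta\{1-\Phi(z)\}^{\delta-1}$, with $R$ standard Pareto and $0<\delta<1$. The range $(R^\delta,\infty)$ of this function is random, so (c) fails again. In all these cases, assuming the model on every small neighborhood already implies dependence at arbitrarily large distances.

\section{Construction of the local version}\label{sec:construction}

Like \citet{Morris}, we use independent factors in the cells of a random partition. Near the boundary of each cell, we pass gradually from the cell's factor to a Gaussian background. This distorts the window distributions, and we cancel the distortion by reweighting the cell interiors. Correcting for block boundaries in this way is a familiar device in ergodic theory for finite alphabets; compare \citet{Pivato}. Here we need two further steps. We must confine the distortion to a fixed finite-dimensional space, and we must keep it below the target density even in the far tails.

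\subsection{Reduction to finitely many coefficients}

Subtracting a constant from $V$ changes $W$ by a non-random function. We may therefore assume that $\pr(V\geq0)>0$ and $\pr(V\leq0)>0$, and under (T$_\alpha$) that $v_0=0$.

Put $a=r+2\sqrt d$ and $n=\lceil a\rceil^d$. Color $\mathbb Z^d$ with $n$ colors according to residues modulo $\lceil a\rceil$. Let $\psi\geq0$ be a smooth function, supported in the open ball of radius $\sqrt d$, whose integer translates sum to one. A \emph{grid} $G$ is the image of the colored lattice, together with these translates, under a uniform shift in $[0,\lceil a\rceil)^d$ followed by a uniform orthogonal map. Its distribution is invariant under rigid motions. A node $x$ of $G$ has a color $c(x)$ and a bump function $\psi_x$, and we set $e_x(s)=\sigma\psi_x(s)/\lambda_s$.

\begin{lemma}\label{lem:gauss}
There are $\sigma>0$ and a correlation function $\tilde\rho$, equal to $\rho$ for $\|s-t\|\leq r$ and to zero for large $\|s-t\|$, such that $\tilde\rho(s,t)-\sum_xe_x(s)e_x(t)$ is a covariance function for every family of nodes, from any grids, at mutual distances at least $1$. The function $\tilde\rho$ is stationary or isotropic if $\rho$ is.
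\end{lemma}

A window $S$ \emph{sees} the nodes at distance less than $\sqrt d$ from it. These nodes and the sites of $S$ are all less than $a$ apart, so the seen nodes of one grid have distinct colors.

A \emph{state} is a vector $z\in(\R\cup\{*\})^n$ indexed by the colors. Let $\mathcal L_S(z,G)$ be the Gaussian distribution on $S$ with mean $\sum z_{c(x)}e_x(s)$ and covariance $\rho(s,t)-\sum e_x(s)e_x(t)$, both sums running over the seen nodes with $z_{c(x)}\neq*$. Let $z^\sharp$ be obtained by replacing the stars of $z$ with independent standard normal variables. Finally, let
$$U=V/\sigma,\qquad Y=\xi+U\one,\qquad \omega=(U,\xi),$$
where $\xi$ is independent of $U$ and has the standard normal density $\phi_n$ on $\R^n$. Write $\pi$ for the density of $Y$. Since seen nodes have distinct colors and $\sum_xe_x(s)=\sigma/\lambda_s$, we have, for every grid,
\begin{equation}\label{eq:mixture}
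\mathcal L_S(z,G)=\E\,\mathcal L_S(z^\sharp,G),\qquad W_S\sim\int\mathcal L_S(y,G)\,\pi(y)\,\dt y.
\end{equation}
The state $(*,\ldots,*)$ gives the distribution of $Z_S$ whatever the grid, which will allow adjacent cells to use different grids. Also, $\pi(y)/\phi_n(y)=\E\exp(U\one^Ty-nU^2/2)$, so
\begin{equation}\label{eq:b}
\pi\geq2b\,\phi_n,\qquad 2b=\min\big\{\E(e^{-nU^2/2};U\geq0),\ \E(e^{-nU^2/2};U\leq0)\big\}\in(0,1].
\end{equation}

\subsection{Paths between states}

We divide the values of $\omega$ into classes $k=0,1,\ldots$, with probabilities $p_k$. To each $\omega$ of class $k$ we attach a path of states
$$z^0(\omega)=(*,\ldots,*),\quad z^1(\omega),\quad\ldots,\quad z^{L_k}(\omega)=Y,$$
in which step $j$ changes only one coordinate, denoted by $c_j(\omega)$. Define $\Gamma_{k,j}$ by
$$\Gamma_{k,j}(y)\,\dt y=\pr\{\omega\text{ has class }k,\ z^j(\omega)^\sharp\in\dt y\}.$$
The next lemma bounds the total load that the paths put on any state. It resembles the congestion bounds for canonical paths in Markov chain theory \citep{JS}. Put $\gamma=d(2^{d-1}+2)$.

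\begin{lemma}\label{lem:paths}
For any distribution of $V$, we can choose the classes, the paths, and numbers $w_k\geq1$, with $L_k$ and $w_k$ non-decreasing in $k$, so that
\begin{equation}\label{eq:load}
\sum_kL_k^d\,p_k<\infty,\qquad \sum_k\frac1{w_k}\sum_{j=1}^{L_k-1}\left(1+\frac{L_k-j}{w_k}\right)^\gamma\Gamma_{k,j}\leq C\pi.
\end{equation}
Under {\rm(T$_\alpha$)}, we can take the classes $\{|U|<1\}$ and $\{2^{k-1}\leq|U|<2^k\}$, $k\geq1$, with
$$L_k\leq C2^{k(1-\alpha/2)},\qquad w_k=2^{k\max(1-\alpha,0)},\qquad p_k\leq C\exp(-c2^{k\alpha}).$$
In this case there are functions $\tilde\pi_k\geq0$ with $\sum_k\tilde\pi_k\leq4\pi$ such that
\begin{equation}\label{eq:fineload}
\Gamma_{k,j}\leq C\exp\{-c(L_k-j)^2/w_k^2\}\,\tilde\pi_k,\qquad1\leq j\leq L_k.
\end{equation}
\end{lemma}

\subsection{Random cells}

We use a variant of Matheron's dead leaves model \citep{BGR}. For each \emph{type} $\ell\geq\ell_0$, take an independent stationary Poisson process of balls of radius $R_\ell$, with a given point covered by $\theta_\ell$ balls on average, where
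\begin{equation}\label{eq:param}
R_\ell=aL_\ell+Mw_\ell,\qquad\theta_{\ell_0}=\log(3/b),\qquad\theta_\ell=4(1+2aL_\ell)^dp_\ell\quad(\ell>\ell_0).
\end{equation}
By \eqref{eq:load}, we can fix $\ell_0$ so that $2^d\sum_{\ell>\ell_0}\theta_\ell\leq b/3$. The number $M\geq1$ is chosen below. Any bounded set meets finitely many balls.

Balls of higher type lie on top, and balls of equal type are ordered by independent uniform labels. The \emph{cell} $C_i$ of ball $i$ is its visible part, and $D_i(x)$ is the distance from $x$ to the complement of $C_i$. For $t>0$, let $q_\ell(t)$ be the probability that $D_i(x)\geq t$ for some ball $i$ of type $\ell$. It does not depend on $x$.

Class $k$ is carried by the balls of type $\ell=\max(k,\ell_0)$. Ignoring classes with $p_k=0$, set
$$\varepsilon_{k,j}=\frac{q_\ell(ja)-q_\ell\{(j+1)a\}}{q_\ell(aL_k)}\quad(1\leq j<L_k),\qquad\varepsilon_{k,L_k}=1.$$
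This is the volume of the $j$th boundary layer of the cells, relative to that of their cores.

\subsection{Calibration and definition of the field}

For a bounded function $\eta$ on $\R^n$, and with $k$ denoting the class of $\omega$, define
\begin{align*}
(\mathcal T\eta)(y)\,\dt y&=\E\Big[\eta(Y)\sum_{j=1}^{L_k-1}\varepsilon_{k,j}\,\I\{z^j(\omega)^\sharp\in\dt y\}\Big],\\
Q_\ell(\dt\omega)&=\I\{\max(k,\ell_0)=\ell\}\,\frac{\eta(Y)}{q_\ell(aL_k)}\,\pr(\dt\omega).
\end{align*}

\begin{lemma}\label{lem:calib}
For $M$ large enough, there is $\eta:\R^n\to[0,1]$ such that every $Q_\ell$ has mass at most one and, almost everywhere,
\begin{equation}\label{eq:calib}
\eta\pi+\mathcal T\eta+b\phi_n=\pi.
\end{equation}
\end{lemma}

The three terms in \eqref{eq:calib} will come from the cores, the boundary layers and the background. Fix such $M$ and $\eta$. Independently for each ball $i$, of type $\ell$, draw a grid $G_i$ and an independent mark $\omega_i\sim Q_\ell$. With the remaining probability the ball is unmarked, and only hides the balls below it. If $\omega_i$ has class $k$, give each node $x$ of $G_i$ the value
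$$y_x=z^{J(x)}_{c(x)}(\omega_i),\qquad J(x)=\min\{L_k,\lfloor D_i(x)/a\rfloor\}.$$
Call $x$ \emph{active} if $y_x\neq*$. Active nodes have depth at least $a$ in their cells, so they are at least $1$ apart. Conditionally on the balls, grids and marks, let $X$ be Gaussian with
\begin{equation}\label{eq:X}
\text{mean }\sum_{x\text{ active}}y_xe_x(s),\qquad\text{covariance }\ \tilde\rho(s,t)-\sum_{x\text{ active}}e_x(s)e_x(t).
\end{equation}
This is a valid covariance by Lemma~\ref{lem:gauss}. All the random ingredients are invariant in distribution under rigid motions, so $X$ has the symmetries stated in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exact}
The field $X$ is an $r$-local version of $W$, and it has a continuous modification.
\end{proposition}

\section{Consequences for regional risk assessment}\label{sec:risk}

The fields $X$ and $W$ give the same return period to every event within a window. For larger regions they disagree strongly.

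\begin{corollary}\label{cor:risk}
Let $V$ be standard exponential, and let $X$ be as in Theorem~\ref{thm:main}(iii). Take $N$ sites at mutual distances at least $1$, and let $u\geq1/2$. Let $P_X$ and $P_W$ be the probabilities that the field exceeds its marginal $u$-quantile at one or more of these sites. Then
$$P_X\geq\frac{N(1-u)}{C+N(1-u)},\qquad P_W\leq C(1-u)\exp\big(C\sqrt{\log N}\big).$$
\end{corollary}

When $1-u\leq1/N$, the two return periods differ by a factor $N^{1-o(1)}$ as $N\to\infty$. Any field has such a probability between $1-u$ and $N(1-u)$. Exact knowledge of all window distributions therefore leaves this risk almost as undetermined, on a logarithmic scale, as knowledge of the margins alone.

\section{Concluding remarks}\label{sec:conclusion}

For Mat\'ern location mixtures, the lack of long-range independence comes from the usual global representation, and is not implied by the local distributions. One can fit the exponential factor copula locally and assume independence at infinity without contradiction, provided one accepts tail dependence of at least $c\exp(-Ch^2)$. For scale mixtures, the two assumptions contradict each other.

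The results have limitations. The constants in the upper and lower bounds do not match. Those in Theorem~\ref{thm:main} depend on $r$ and may be large, so we do not claim that \eqref{eq:X} decorrelates at a meteorologically realistic distance. Beyond distance $r$, we have no closed-form likelihood, and we do not claim that $\chi_{s,t}(u)$ converges as $u\to1$. Finally, Theorem~\ref{thm:rigid} uses arbitrarily close sites, so it does not apply to a fixed network of stations or to models with a nugget.

\appendix

\section{The Gaussian component}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
Condition (A2) holds for every $m$. Indeed, $M_\nu$ and its derivatives decay exponentially away from the origin, while the derivatives of its argument in \eqref{eq:matern} grow at most linearly in $\|s-t\|$.

For (A1), let $K_vf(s)=\E f(s+v\delta_s\zeta)$, with $\zeta$ standard normal in $\R^d$. Put $\mu'=\delta^{d/2}\mu$, and let $g_v$ be the function with $\langle\mu',K_vf\rangle=\int g_vf$. The identity
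$$M_\nu(x)=\frac2{\Gamma(\nu)}\int_0^\infty v^{2\nu-1}\exp\{-v^2-x^2/(4v^2)\}\,\dt v$$
and the convolution formula for normal densities give
\begin{equation}\label{eq:var}
\Sigma^2:=\mathrm{Var}\langle\mu,Z\rangle=c\int_0^\infty v^{d+2\nu-1}e^{-v^2}\|g_v\|_{L^2}^2\,\dt v.
\end{equation}
Take integers $k>\nu+d/2$ and $m>k+d/2$. The operators $f\mapsto\E\{(1+\|\zeta\|)^{m}f(\cdot+v\delta_\cdot\zeta)\}$ are bounded on $L^2$ uniformly in $v$, because their kernels are dominated by rescalings of one integrable convolution kernel. We also have $K_vf(s)-f(s)=\int_0^v\E\{\delta_s\zeta^T\nabla f(s+v'\delta_s\zeta)\}\,\dt v'$. The chain rule therefore gives $C_1\geq1$ such that, for $0<v\leq1$ and $1\leq l\leq m$,
\begin{equation}\label{eq:smooth}
\|f-K_vf\|_{H^l}\leq C_1\|f\|_{H^l},\qquad\|f-K_vf\|_{H^{l-1}}\leq C_1v\|f\|_{H^l}.
\end{equation}
Fix $\vartheta\in(0,1)$ with $C_1\vartheta^{k-\nu-d/2}<1$. By \eqref{eq:var}, for each $j\geq0$ there is $v_j\in[\vartheta^j/2,\vartheta^j]$ with $\|g_{v_j}\|_{L^2}\leq C\vartheta^{-j(\nu+d/2)}\Sigma$. Set $f_0=f$ and $f_{j+1}=f_j-K_{v_j}f_j$. Using the second bound in \eqref{eq:smooth} for the last $k$ steps and the first bound for the others, we get
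$$\|f_j\|_{H^{m-k}}\leq C_1^j\vartheta^{k(j-k)}\|f\|_{H^m};$$
for $j<k$ the first bound alone suffices. Hence $f=\sum_jK_{v_j}f_j$ in $H^{m-k}$, and thus pointwise. It follows that
$$|\langle\mu',f\rangle|\leq\sum_j\|g_{v_j}\|_{L^2}\|f_j\|_{L^2}\leq C\,\Sigma\,\|f\|_{H^m}.$$
Multiplication by $\delta^{-d/2}$ is bounded on $H^m$, so (A1) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We truncate smoothly, as \citet{BCM} do in the stationary case. Let $\varphi$ be smooth, radial, compactly supported and equal to one on the unit ball. For $R>\max(r,1)$, set $\tilde\rho(s,t)=\rho(s,t)\varphi\{(s-t)/R\}$. By (A2), the derivatives of $\rho-\tilde\rho$ of orders at most $2m$ are bounded by $Ce^{-c\|s-t\|}\I(\|s-t\|\geq R)$, uniformly in $R$.

The Riesz theorem gives $\langle\mu,f\rangle=\sum_{|p|\leq m}\int g_p\,\partial^pf$ for $f\in H^m$, with $\sum_p\|g_p\|_{L^2}^2=\|\mu\|_{-m}^2$. Applying this in each variable and then Young's inequality yields
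$$\Big|\iint(\rho-\tilde\rho)\,\dt\mu\,\dt\mu\Big|\leq C\|\mu\|_{-m}^2\int_{\|x\|\geq R}e^{-c\|x\|}\,\dt x.$$
So for large $R$, (A1) gives $\iint\tilde\rho\,\dt\mu\,\dt\mu\geq c\|\mu\|_{-m}^2$.

Bumps at $1$-separated nodes have bounded overlap, and $\lambda$ is regular. Hence $\|\sum_xt_xe_x\|_{H^m}^2\leq C\sigma^2\sum_xt_x^2$ for all real $t_x$. By duality, $\sum_x\langle\mu,e_x\rangle^2\leq C\sigma^2\|\mu\|_{-m}^2$. It remains to take $\sigma$ small.
\end{proof}

\section{Exactness of the local distributions}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
For a general $V$, let class $k$ be $\{k\leq\|Y\|<k+1\}$. Take $L_k=n$ and $z^j=(Y_1,\ldots,Y_j,*,\ldots,*)$. There are non-decreasing constants $C_k\geq1$ with $\pi\leq C_k\phi_n$ on class $k$. Then $\Gamma_{k,j}\leq C_k\phi_n\leq C_k\pi/(2b)$ by \eqref{eq:b}, and \eqref{eq:load} holds with $w_k=2^kC_k$.

Now assume (T$_\alpha$). The condition is preserved by scaling, so let $f$ and $\kappa$ refer to $U$. Take the classes and the $w_k$ in the statement. Setting $\tau=0$ in (T$_\alpha$) gives $p_k\leq C\exp(-c2^{k\alpha})$. Let $\pi_k(y)\,\dt y=\pr(\omega\text{ has class }k,\ Y\in\dt y)$, with $\pi_{-1}=0$, and put
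$$\tilde\pi_k=\pi_{k-1}+\pi_k+2^{-k}\pi,\qquad K=\big\lceil n\kappa^{-1/2}2^{k(1-\alpha/2)}\big\rceil,\qquad L_k=n+nK.$$
Then $\sum_k\tilde\pi_k\leq4\pi$, and
\begin{equation}\label{eq:K}
K^2\geq n^2\kappa^{-1}|U|^{2-\alpha}\ \text{ on class }k,\qquad K^2\leq Cw_k^2\,2^{k\alpha}.
\end{equation}

\emph{The path.} Its first $n$ steps replace the stars by $\xi_1,\ldots,\xi_n$. It then climbs along a parabola, in rounds $l=K,K-1,\ldots,1$. Round $l$ goes from $\xi+U(1-l^2/K^2)\one$ to $\xi+U\{1-(l-1)^2/K^2\}\one$. It adds $\Delta=U(2l-1)/K^2$ to one coordinate at a time, in increasing order of $U\xi_c$.

\emph{The end steps.} For $j=L_k$ we have $\Gamma_{k,j}=\pi_k$. For $j\leq n$ we have $\Gamma_{k,j}=p_k\phi_n\leq C\exp(-c2^{k\alpha})\pi$, while $L_k^2/w_k^2\leq C2^{k\alpha}$ by \eqref{eq:K}. In both cases \eqref{eq:fineload} holds.

\emph{The other steps.} For $n<j<L_k$, write $L_k-j=n(l-1)+i$ with $1\leq i\leq n$. The state $z^j$ belongs to round $l$. The set $I$ of coordinates still to be moved in that round indexes the $i$ largest values of $U\xi_c$. With $\one_I^\circ=\one_I-(i/n)\one$, we have
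$$z^j=\xi'+\tau U\one,\qquad\xi'=\xi-\Delta\one_I^\circ,\qquad1-\tau=\frac{(l-1)^2+(2l-1)i/n}{K^2}\geq\frac{l^2}{nK^2}.$$
The number $\tau$ depends only on $(k,j)$, and $\tau\geq1/(nK)$ because $j>n$. The ordering ensures that $\Delta\,\xi^T\one_I^\circ\geq0$. Since $\|\one_I^\circ\|^2\leq n/4$, \eqref{eq:K} gives
$$\frac{\|\xi'\|^2-\|\xi\|^2}2\leq\frac{n\Delta^2}8\leq\frac{nU^2l^2}{2K^4}\leq\frac\kappa2(1-\tau)|U|^\alpha.$$
Combining this with (T$_\alpha$), we obtain on class $k$
$$f(U)\phi_n(\xi)\leq C\exp\{-c(1-\tau)2^{k\alpha}\}\,f(\tau U)\phi_n(\xi').$$
For each of the at most $2^n$ sets $I$, the map $(U,\xi)\mapsto(\tau U,\xi')$ is linear with determinant $\tau$. Therefore
$$\Gamma_{k,j}(y)\leq\frac C\tau\exp\{-c(1-\tau)2^{k\alpha}\}\int\I(v/\tau\text{ has class }k)\,f(v)\,\phi_n(y-v\one)\,\dt v.$$
If $\tau\geq1/2$, the integral is at most $\pi_{k-1}(y)+\pi_k(y)$. If $\tau<1/2$, it is at most $\pi(y)$, and half of the exponent suffices to turn $\tau^{-1}\leq nK$ into $C2^{-k}$. In both cases, $\Gamma_{k,j}\leq C\exp\{-c(1-\tau)2^{k\alpha}\}\tilde\pi_k$. By \eqref{eq:K},
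$$(1-\tau)2^{k\alpha}\geq cl^2/w_k^2\geq c(L_k-j)^2/w_k^2,$$
which proves \eqref{eq:fineload}. Finally, \eqref{eq:load} follows because $w^{-1}\sum_{i\geq1}(1+i/w)^\gamma e^{-ci^2/w^2}$ is bounded over $w\geq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
We have $D_i(x)\geq t$ exactly when ball $i$ contains the open ball $B(x,t)$ and is the top ball meeting it. Hence, for $0<t<R_\ell$,
\begin{equation}\label{eq:q}
q_\ell(t)=\exp\Big\{-\sum_{\ell'>\ell}\theta_{\ell'}\Big(1+\frac t{R_{\ell'}}\Big)^d\Big\}\Big[1-\exp\Big\{-\theta_\ell\Big(1+\frac t{R_\ell}\Big)^d\Big\}\Big]\Big(\frac{R_\ell-t}{R_\ell+t}\Big)^d.
\end{equation}
The middle factor increases with $t$, the radii are non-decreasing, and $\sum_{\ell'>\ell}\theta_{\ell'}\leq1$. Thus $0\leq-(\log q_\ell)'(t)\leq\gamma/(R_\ell-t)$.

Let $\ell=\max(k,\ell_0)$ and $T=R_\ell-aL_k\geq Mw_k$. For $1\leq j<L_k$, integration gives
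$$\frac{q_\ell(ja)}{q_\ell(aL_k)}\leq\Big\{1+\frac{a(L_k-j)}T\Big\}^\gamma,\qquad1-\frac{q_\ell\{(j+1)a\}}{q_\ell(ja)}\leq\frac{\gamma a}T.$$
So, with $C$ independent of $M$,
\begin{equation}\label{eq:eps}
0\leq\varepsilon_{k,j}\leq\frac C{Mw_k}\Big(1+\frac{L_k-j}{w_k}\Big)^\gamma.
\end{equation}
By \eqref{eq:load}, $\mathcal T1\leq\pi/2$ for large $M$. The operator $\mathcal T$ is positive, and $b\phi_n\leq\pi/2$. Hence $\eta\mapsto1-(b\phi_n+\mathcal T\eta)/\pi$ is a contraction of $L^\infty(\R^n)$ that preserves $\{0\leq\eta\leq1\}$. Its fixed point solves \eqref{eq:calib}, and integrating that equation gives $\E\,\eta(Y)\leq1-b$.

It remains to bound the masses. The first factor in \eqref{eq:q} is at least $1-b/3$. For $\ell>\ell_0$, \eqref{eq:param} gives
$$q_\ell(aL_\ell)\geq\tfrac12\cdot\tfrac12\theta_\ell\,(1+2aL_\ell)^{-d}=p_\ell,$$
so $Q_\ell$ has mass at most one. For $\ell=\ell_0$, $t\leq aL_{\ell_0}$ and large $M$, all three factors in \eqref{eq:q} are at least $1-b/3$. Then $q_{\ell_0}(aL_k)\geq1-b$ for $k\leq\ell_0$, and the mass of $Q_{\ell_0}$ is at most $\E\,\eta(Y)/(1-b)\leq1$.
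\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix a finite window $S$ and a site $s_0\in S$. Consider a ball $i$ whose mark has class $k$. For $1\leq j\leq L_k$, let $x_{ij}$ be the seen node of $G_i$ with color $c_j(\omega_i)$, or $s_0$ if there is none. Let $J_i$ be the number of $j$ with $D_i(x_{ij})\geq ja$. The points $x_{ij}$ are less than $a$ apart and $D_i$ is $1$-Lipschitz. So the inequality for $j+1$ implies that for $j$, and
\begin{equation}\label{eq:J}
J_i\geq j\iff D_i(x_{ij})\geq ja,\qquad1\leq j\leq L_k.
\end{equation}

We first show that $S$ sees a single state of the path. Let $x$ be a seen node of $G_i$. Coordinate $c(x)$ changes only at steps $j$ with $x_{ij}=x$. For these steps, \eqref{eq:J} says that $j\leq J_i$ if and only if $j\leq J(x)$. Hence $y_x=z^{J_i}_{c(x)}(\omega_i)$.

If $J_i\geq1$, then $s_0\in C_i$. So at most one ball has $J_i\geq1$, and we call it the \emph{owner} of $S$. The conditional distribution of $X_S$ is $\mathcal L_S\{z^{J_i}(\omega_i),G_i\}$ if $i$ is the owner. If there is no owner, it is that of $Z_S$.

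Given the types, the marks and grids are independent of the cells. For a fixed mark and grid, the point $x_{ij}$ is non-random. Summing \eqref{eq:J} over the balls of type $\ell$ therefore shows that there is an owner of this type, with mark in $\dt\omega$, grid in $\dt G$ and $J_i\geq j$, with probability $q_\ell(ja)Q_\ell(\dt\omega)\pr(\dt G)$. Taking differences in $j$, we find for $\omega$ of class $k$ and $1\leq j\leq L_k$ that
\begin{equation}\label{eq:owner}
\pr(S\text{ has an owner }i,\ \omega_i\in\dt\omega,\ G_i\in\dt G,\ J_i=j)=\varepsilon_{k,j}\,\eta(Y)\,\pr(\dt\omega)\,\pr(\dt G).
\end{equation}
The total mass of \eqref{eq:owner} is $\int(\eta\pi+\mathcal T\eta)=1-b$, so there is no owner with probability $b$. By the first part of \eqref{eq:mixture}, the distribution of $X_S$ is
$$\iint\mathcal L_S(y,G)\,(\eta\pi+\mathcal T\eta+b\phi_n)(y)\,\dt y\,\pr(\dt G).$$
By \eqref{eq:calib} and the second part of \eqref{eq:mixture}, this is the distribution of $W_S$.

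In particular, $X$ is continuous in probability, and almost surely locally uniformly continuous on $\mathbb Q^d$, because $W$ is. It thus has a continuous modification.
\end{proof}

\section{Long-range and tail properties}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the dependence bounds remain to be proved.

\emph{Mixing.} The covariance in \eqref{eq:X} vanishes beyond a fixed distance $h_0\geq2\sqrt d$. Let $\ell\geq\ell_0$, and suppose that $A$ and $B$ are more than $4R_\ell+h_0$ apart. Then $X_A$ and $X_B$ are independent given the balls, grids and marks.

Let $A^+$ be the $(R_\ell+\sqrt d)$-neighborhood of $A$. The value of a node $x$ in the grid of a ball of type at most $\ell$ depends only on the balls meeting $B(x,aL_\ell)$. So, if no ball of higher type meets $A^+$, the conditional distribution of $X_A$ can be computed from the balls of type at most $\ell$ that meet $A^+$. The same is true for $B$, and these two collections of balls are independent. A ball of higher type meets $A^+$ with probability at most $CN(A)\sum_{\ell'>\ell}\theta_{\ell'}$. Consequently,
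$$\beta(A,B)\leq C\{N(A)+N(B)\}\sum_{\ell'>\ell}\theta_{\ell'}.$$
The sum tends to zero as $\ell\to\infty$, which proves the general bound.

Under (T$_\alpha$), Lemma~\ref{lem:paths} gives $R_\ell\leq C2^{\ell(1-\alpha/2)}$ and $\sum_{\ell'>\ell}\theta_{\ell'}\leq C\exp(-c2^{\ell\alpha})$. For $\alpha<2$, we may take $2^\ell\geq ch^{2/(2-\alpha)}$ when $h$ is large, which proves (i). For $\alpha=2$ the radii are bounded, so we may let $\ell\to\infty$ at a fixed distance, which proves (ii).

\emph{Tail dependence.} Now let $V+\log2$ be standard exponential, so that $\alpha=1$ and $w_k=1$. Put $p=1-u$ and $h=\|s-t\|$, which we may assume to be large. Let $E_s$ be the event that $X(s)$ exceeds its $u$-quantile. We claim that
\begin{equation}\label{eq:joint}
\pr(E_s\cap E_t)\leq Cp\,e^{-ch^2}+Cp^{3/2}.
\end{equation}
This implies (iii). Indeed, (i) gives $|\pr(E_s\cap E_t)-p^2|\leq Ce^{-c_1h^2}$ for some $c_1>0$. We use that bound when $p\geq e^{-c_1h^2/2}$, and \eqref{eq:joint} otherwise. In proving \eqref{eq:joint}, we may assume that $p$ is small.

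Suppose first that the windows $\{s\}$ and $\{t\}$ have the same owner $i$. As $h>2R_{\ell_0}$, its mark has class $k>\ell_0$ and its radius is $aL_k+M$. One of the sites, say $s$, is at least $h/2$ from its center. For the window $\{s\}$, \eqref{eq:J} gives $aJ_i\leq aL_k+M-h/2+a$, and so $L_k-J_i\geq h/(4a)$. By \eqref{eq:fineload} and \eqref{eq:eps},
$$\sum_k\ \sum_{1\leq j\leq L_k-h/(4a)}\varepsilon_{k,j}\Gamma_{k,j}\leq Ce^{-ch^2}\pi.$$
Integrate both sides against $\mathcal L_{\{s\}}(y,G)(E_s)\,\dt y\,\pr(\dt G)$, and use \eqref{eq:owner}, \eqref{eq:mixture} and $\eta\leq1$. This shows that a common owner contributes at most $Cp\,e^{-ch^2}$ to \eqref{eq:joint}.

Suppose next that there is no common owner, and put $H=\log(1/p)$. The $u$-quantile of $\lambda_sX(s)$ is at least $H-C$. The conditional variance of $\lambda_sX(s)$ is bounded. Its conditional mean is zero if $\{s\}$ has no owner, and at most $m(\omega)=\sigma(|U|+\|\xi\|)$ if the owner has mark $\omega$. Hence, outside an event of probability at most $Ce^{-cH^2}\leq Cp^2$, the event $E_s\cap E_t$ requires two distinct balls, covering $s$ and $t$ respectively, whose marks satisfy $m(\omega)\geq0.9H$.

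The proof of Lemma~\ref{lem:calib} shows that $\theta_\ell/q_\ell(aL_k)\leq CL_k^d\leq C(1+|U|)^d$ on class $k$. The expected number of such balls covering a given site is therefore
$$\sum_\ell\theta_\ell\,Q_\ell(m\geq0.9H)\leq Ce^{-0.81H}\,\E\{(1+|U|)^de^{0.9m(\omega)}\}\leq Cp^{0.81},$$
where the expectation is finite because $\sigma U=V$. For a Poisson process, the expected number of pairs of distinct points in two given sets is the product of the two intensities. This case thus contributes at most $Cp^{1.62}$, and \eqref{eq:joint} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\tilde X(s)=\lambda_sX(s)$ and $\bar\lambda=\sup_s\lambda_s$. Take equally spaced points $s=s_0,\ldots,s_k=t$, with $k=\lceil h/r\rceil$. Consecutive points form a window, on which the factor cancels. So each increment $\tilde X(s_{j-1})-\tilde X(s_j)$ is centered normal with variance at most $4\bar\lambda^2$.

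By H\"older's inequality, $\E\exp[\theta\{\tilde X(s)-\tilde X(t)\}]\leq\exp(2\bar\lambda^2k^2\theta^2)$ for all real $\theta$. Choose $x_0$ with $\pr\{|\tilde X(t)|\leq x_0\}\geq1/2$ for all $t$. By the symmetry of $Z(s)$, we have $\pr\{|\tilde X(s)|>x\}\geq\pr(|V|>x)/2$. The event $\{|\tilde X(s)|>x,\ |\tilde X(t)|\leq x_0\}$ then shows that, for $x>x_0$,
$$\beta(\{s\},\{t\})\geq\tfrac14\pr(|V|>x)-2\exp\{-(x-x_0)^2/(8\bar\lambda^2k^2)\}.$$
This proves (ii). For (i), take $x=x_0+C_2k^{2/(2-\alpha)}$. The exponents of the two terms are of orders $C_2^\alpha k^{2\alpha/(2-\alpha)}$ and $C_2^2k^{2\alpha/(2-\alpha)}$. For large $C_2$, the second term is at most half the first for all $k\geq1$, and (i) follows.

For (iii), let $x_*$ be the largest of zero and the $u$-quantiles of $\tilde X(s)$ and $\tilde X(t)$. Since $\pr(V>v)\leq e^{-v}$ for all real $v$, we have $1-u\leq\exp(\bar\lambda^2/2-x_*)$. Put $y_j=x_*+\Delta(k^2-j^2)$ with $\Delta>0$, so that $y_{j-1}-y_j\geq\Delta j$. On the window $\{s_{j-1},s_j\}$ we may compute with $W$. Conditioning on $Z$ and applying the Cauchy--Schwarz inequality gives
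\begin{align*}
\pr\{\tilde X(s_{j-1})>y_{j-1},\ \tilde X(s_j)\leq y_j\}
&\leq e^{-y_{j-1}}\E\big\{e^{\lambda_{s_{j-1}}Z(s_{j-1})};\ \lambda_{s_{j-1}}Z(s_{j-1})-\lambda_{s_j}Z(s_j)>\Delta j\big\}\\
&\leq e^{-y_0}\exp\{\Delta j^2+\bar\lambda^2-\Delta^2j^2/(16\bar\lambda^2)\}.
\end{align*}
For a large $\Delta$ depending only on $\bar\lambda$, these bounds sum over $j\geq1$ to at most $e^{-y_0}/4$. On the other hand, $\pr\{\tilde X(s)>y_0\}\geq e^{-y_0}/2$. Hence $\pr\{\tilde X(s)>y_0,\ \tilde X(t)>x_*\}\geq e^{-y_0}/4$, and $\chi_{s,t}(u)\geq\exp(-\bar\lambda^2/2-\Delta k^2)/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $p=1-u$. The number of exceedances of $X$ has mean $Np$. By Theorem~\ref{thm:main}(iii), its second moment is at most $N^2p^2+CNp$. The Cauchy--Schwarz inequality gives the bound on $P_X$.

The $u$-quantile of $\lambda_sW(s)$ is at least $-\log(2p)$. Conditioning on $Z$, we get for every $\theta\geq1$
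$$P_W\leq2p\,\E\exp\{\max_s\lambda_sZ(s)\}\leq2p\,\{N\exp(\theta^2\bar\lambda^2/2)\}^{1/\theta}.$$
Take $\theta=1+\sqrt{\log N}$.
\end{proof}

\section{Rigidity of other common factor models}

The first step uses higher-order quadratic variations, a classical tool of fixed-domain inference \citep{IL}.

\begin{lemma}\label{lem:qv}
In Model \eqref{eq:general}, there is a measurable functional $\mathcal Q_s$ such that $\mathcal Q_s(W)=\Psi'\{Z(s)\}$ almost surely. It can be computed from countably many values in any neighborhood of $s$, and it commutes with translations.
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and an integer $k>\nu$. Let $\Delta_\epsilon F=\sum_{j=0}^k(-1)^{k-j}\binom kjF(s+j\epsilon e)$. The process $t\mapsto Z(s+te)$ has a spectral density $f(x)$ of order $(1+x^2)^{-\nu-1/2}$. Hence
$$v_\epsilon^2=\mathrm{Var}(\Delta_\epsilon Z)=\int|e^{\mathrm i\epsilon x}-1|^{2k}f(x)\,\dt x$$
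is of exact order $\epsilon^{2\nu}$ as $\epsilon\to0$. The functions $(e^{\mathrm i\epsilon x}-1)^k/v_\epsilon$ have unit norm in $L^2(f)$ and tend to zero locally uniformly, hence weakly. So the standard normal variables $N_\epsilon=\Delta_\epsilon Z/v_\epsilon$ satisfy $\mathrm{Cov}(N_\epsilon,N_{\epsilon'})\to0$ as $\epsilon\to0$, for each fixed $\epsilon'$.

Write $Z(s+te)=P(t)+\varrho(t)$, where $P$ is the mean-square Taylor polynomial of degree $\lceil\nu\rceil-1$. The spectral representation gives $\varrho(t)=O_p(|t|^{\nu'})$ for all $\nu'<\nu$. Therefore
$$W(s+te)=\Psi\{P(t)\}+\Psi'\{Z(s)\}\varrho(t)+O_p\big(|t|^{\nu'+\min(1,\nu')}\big).$$
The $k$th difference of $P$ is zero, and that of $\Psi\circ P$ is $O_p(\epsilon^k)$. Taking $\nu'$ close to $\nu$, we find that $\Delta_\epsilon W/v_\epsilon-\Psi'\{Z(s)\}N_\epsilon\to0$ in probability.

Choose $\epsilon_i\downarrow0$ so that this convergence is almost sure and $|\mathrm{Cov}(N_{\epsilon_i},N_{\epsilon_j})|\leq2^{-j}$ for $i<j$. By stationarity, one sequence serves for every $s$. The average $I^{-1}\sum_{i\leq I}N_{\epsilon_i}^2$ has variance $O(1/I)$, so it tends to one almost surely along perfect squares $I$. Define $\mathcal Q_s(F)\geq0$ by letting $\mathcal Q_s(F)^2$ be the upper limit of $I^{-1}\sum_{i\leq I}(\Delta_{\epsilon_i}F/v_{\epsilon_i})^2$ along perfect squares. This is unchanged when finitely many terms are dropped, and it has the required properties.
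\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Clearly (b) implies (a). If (c) holds, then $\Psi_0(X)$ satisfies (b), where $X$ is given by Theorem~\ref{thm:main} with $\lambda\equiv1$. Suppose now that (c) fails.

Define $g_\Psi=\Psi'\circ\Psi^{-1}$ on the range of $\Psi$, and $g_\Psi=0$ elsewhere. This function is unchanged when $\Psi$ is replaced by a translate $\Psi(\cdot+v)$. Conversely, suppose that $g_\Psi=g_{\tilde\Psi}>0$ on a set that is dense in an interval. Then $\Psi^{-1}$ and $\tilde\Psi^{-1}$ have equal derivatives on an interval. So $\tilde\Psi$ is a translate of $\Psi$ on an interval, and thus everywhere by analyticity. If $g_\Psi(x)$ were almost surely constant for every rational $x$, (c) would therefore hold. Hence there is a Borel set $\mathcal A=\{\Psi:g_\Psi(x)\leq y\}$, closed under taking translates, with $p=\pr(\Psi\in\mathcal A)\in(0,1)$.

Let $B$ be an open ball of radius $r/4$, with a countable dense subset $T$. By Lemma~\ref{lem:qv}, almost surely
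\begin{equation}\label{eq:data}
\big(W(s),\mathcal Q_s(W)\big)_{s\in T}=\big(\Psi\{Z(s)\},\Psi'\{Z(s)\}\big)_{s\in T}.
\end{equation}
These points lie on the graph of $g_\Psi$. Their first coordinates are dense in an interval, because $Z$ is continuous and non-constant on $B$. They therefore determine whether $\Psi\in\mathcal A$.

They do so measurably. By inner regularity, each of the events $\{\Psi\in\mathcal A\}$ and $\{\Psi\notin\mathcal A\}$ agrees, up to a null set, with a $\sigma$-compact subset of pairs $(\Psi,Z_{\bar B})$ in which $\Psi$ is analytic with $\Psi'>0$ and $Z_{\bar B}$ is non-constant. The right-hand side of \eqref{eq:data} maps these two sets continuously onto disjoint $\sigma$-compact sets. So there is a $\{0,1\}$-valued Borel function $I_B$ of countably many values in $B$ such that $I_B(W)=\I(\Psi\in\mathcal A)$ almost surely. By stationarity, we may use translates of one function for all such balls.

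Let $X$ be any $r$-local version of $W$. If the centers of $B$ and $B'$ are at most $r/2$ apart, then $B\cup B'$ is a window, so $I_B(X)=I_{B'}(X)$ almost surely. By chaining, this equality holds for any two such balls. The common value equals one with probability $p$. Thus $\beta(B,B+t)\geq p(1-p)$ for all $t$, and (a) fails. If $X$ is stationary, $\{I_B(X)=1\}$ is an almost surely invariant event of probability $p$, so $X$ is not ergodic.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bachmayr \emph{et al.}(2018)]{BCM}
Bachmayr, M., Cohen, A. and Migliorati, G. (2018) Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{Journal of Fourier Analysis and Applications} \textbf{24}, 621--649.

\bibitem[Bordenave \emph{et al.}(2006)]{BGR}
Bordenave, C., Gousseau, Y. and Roueff, F. (2006) The dead leaves model: a general tessellation modeling occlusion. \emph{Advances in Applied Probability} \textbf{38}, 31--46.

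\bibitem[Castro-Camilo and Huser(2020)]{CH}
Castro-Camilo, D. and Huser, R. (2020) Local likelihood estimation of complex tail dependence structures, applied to U.S. precipitation extremes. \emph{Journal of the American Statistical Association} \textbf{115}, 1037--1054. arXiv:1710.00875.

\bibitem[Chandgotia and Thorat(2026)]{CT}
Chandgotia, N. and Thorat, A. (2026) Finitely dependent processes on subshifts. arXiv:2605.02226.

\bibitem[Dell'Oro \emph{et al.}(2026)]{DGO}
Dell'Oro, L., Gaetan, C. and Opitz, T. (2026) Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.

\bibitem[Goldstein \emph{et al.}(2017)]{GKLS}
Goldstein, S., Kuna, T., Lebowitz, J. L. and Speer, E. R. (2017) Translation invariant extensions of finite volume measures. \emph{Journal of Statistical Physics} \textbf{166}, 765--782.

\bibitem[Hazra \emph{et al.}(2021)]{Hazra}
Hazra, A., Huser, R. and Bolin, D. (2021) Efficient modeling of spatial extremes over large geographical domains. arXiv:2112.10248.

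\bibitem[Huser \emph{et al.}(2017)]{HOT}
Huser, R., Opitz, T. and Thibaud, E. (2017) Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} \textbf{21}, 166--186.

\bibitem[Huser and Wadsworth(2019)]{HW}
Huser, R. and Wadsworth, J. L. (2019) Modeling spatial processes with unknown extremal dependence class. \emph{Journal of the American Statistical Association} \textbf{114}, 434--444.

\bibitem[Istas and Lang(1997)]{IL}
Istas, J. and Lang, G. (1997) Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Annales de l'Institut Henri Poincar\'e B} \textbf{33}, 407--436.

\bibitem[Jerrum and Sinclair(1989)]{JS}
Jerrum, M. and Sinclair, A. (1989) Approximating the permanent. \emph{SIAM Journal on Computing} \textbf{18}, 1149--1178.

\bibitem[Krupskii and Huser(2022)]{KH}
Krupskii, P. and Huser, R. (2022) Modeling spatial tail dependence with Cauchy convolution processes. \emph{Electronic Journal of Statistics} \textbf{16}, 6135--6174.

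\bibitem[Krupskii \emph{et al.}(2018)]{KHG}
Krupskii, P., Huser, R. and Genton, M. G. (2018) Factor copula models for replicated spatial data. \emph{Journal of the American Statistical Association} \textbf{113}, 467--479.

\bibitem[Morris \emph{et al.}(2017)]{Morris}
Morris, S. A., Reich, B. J., Thibaud, E. and Cooley, D. (2017) A space-time skew-$t$ model for threshold exceedances. \emph{Biometrics} \textbf{73}, 749--758.

\bibitem[Opitz(2016)]{Opitz}
Opitz, T. (2016) Modeling asymptotically independent spatial extremes based on Laplace random fields. \emph{Spatial Statistics} \textbf{16}, 1--18.

\bibitem[Paciorek and Schervish(2006)]{PS}
Paciorek, C. J. and Schervish, M. J. (2006) Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics} \textbf{17}, 483--506.

\bibitem[Pivato(2001)]{Pivato}
Pivato, M. (2001) Building a stationary stochastic process from a finite-dimensional marginal. \emph{Canadian Journal of Mathematics} \textbf{53}, 382--413.

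\bibitem[Shi \emph{et al.}(2024)]{Shi}
Shi, M., Zhang, L., Risser, M. D. and Shaby, B. A. (2024) Spatial scale-aware tail dependence modeling for high-dimensional spatial extremes. arXiv:2412.07957.

\end{thebibliography}

\end{document}
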